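# Residual versus gradient selection in self-adaptive CQ algorithms: without an anchor, norm convergence can fail for two linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Ling and Shi proposed two self-adaptive CQ algorithms for the split feasibility problem with multiple output sets. One selects the constraint with the largest residual, and the other selects the constraint with the largest gradient. Both use a Halpern anchor to obtain strong convergence. We ask whether greedy selection makes the anchor unnecessary. With exact projections onto sets symmetric about a common solution, and relaxation parameters bounded away from the ends of their range, the residual rule converges in norm without an anchor. This covers all finite consistent systems of bounded linear equations. Our main result is that the gradient rule behaves differently. For every constant relaxation parameter $\rho\in(0,4)$, we construct two bounded linear equations in $\ell^2$ with a unique common solution, and a starting point from which the unanchored iteration meets no ties and converges weakly but not in norm. Two is the least possible number of equations.

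**Keywords** Split feasibility problem · Multiple output sets · Selection technique · Self-adaptive step size · Weak and strong convergence

**Mathematics Subject Classification** 47J25 · 47H09 · 65J10 · 90C25

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded and linear, and let $C\subset H$ and $Q_i\subset H_i$ be closed and convex. The split feasibility problem with multiple output sets (SFPMOS) [15] asks for a point of

$$\Gamma=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1}$$

We assume throughout that $\Gamma\ne\emptyset$. The case $N=1$ goes back to Censor and Elfving [7], and its standard solver is Byrne's CQ algorithm [5]. Yang [17] relaxed the sets to half-spaces, López et al. [13] removed the operator norm from the step size, and Yao et al. [18] added a greedy selection among several sets.

In 2024, Tong, Ling and Shi [16] gave two selection methods for (1). With exact projections, both are built on the step

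$$x_{n+1}=x_n-t_nL_{i_n}^*r_{i_n}(x_n),\qquad t_n=\lambda_n\frac{\|r_{i_n}(x_n)\|^2}{\|L_{i_n}^*r_{i_n}(x_n)\|^2},\tag{2}$$

where $r_i(x)=L_ix-P_{S_i}L_ix$. Their Algorithm 1 takes $(L_0,S_0)=(I,C)$, $(L_i,S_i)=(A_i,Q_i)$ and the *residual rule*

$$i_n\in\operatorname{argmax}_i\|r_i(x_n)\|.\tag{R}$$

Their Algorithm 2 takes $L_ix=(x,A_ix)$, $S_i=C\times Q_i$, $\lambda_n=\rho_n/2$ with $\rho_n\in(0,4)$, and the *gradient rule*

$$i_n\in\operatorname{argmax}_i\|L_i^*r_i(x_n)\|.\tag{G}$$

In [16], the result of each step is averaged with a fixed anchor, and the two algorithms are given the same strong convergence conclusion. This suggests a question. *Does the selection already force norm convergence when the anchor is removed, and does the answer depend on the rule?*

Some hypothesis on the sets is needed. Iteration (2) includes alternating projections onto two convex sets, which can fail to converge in norm by Hundal's example [9]. Regularity assumptions give norm convergence of related methods [6, 8]. Without regularity, the natural hypothesis is symmetry. Building on Jones [10], Borodin and Kopecká [3, 4] showed that remotest projections onto subspaces, and onto convex sets with a common centre of symmetry, converge in norm.

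On the negative side, Paszkiewicz [14], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12] constructed norm-divergent products of projections onto finitely many subspaces. The order of the projections is chosen freely in those examples, and by [3] it cannot be the greedy order. For projections, (R) and (G) are the same rule, so none of these results separates them.

Our results are as follows.

1. If the problem is symmetric and the $\lambda_n$ lie in a compact subset of $(0,2)$, then (2) with rule (R) converges in norm (Theorem 4). This is a short adaptation of the argument of [4, 10].

2. For each constant $\rho\in(0,4)$, Algorithm 2 of [16] without its anchor can fail to converge in norm for two linear equations $A_1x=0$, $A_2x=0$ (Theorem 8). This is the main result. Every index and every step size in the example is determined by the algorithm. We know of no earlier norm-divergent example for a greedy method of this kind on a finite system of linear equations.

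3. For constant $\rho$, that algorithm converges in norm on all symmetric problems with $N$ output sets if and only if $N=1$ (Corollary 9).

Section 2 collects the tools, Sect. 3 contains the proofs, and Sect. 4 illustrates the mechanism in three dimensions.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_S$ for the metric projection onto $S$, and $d(x,S)$ for the distance to $S$. A positive operator is a bounded self-adjoint operator $B\ge0$.

**Lemma 1** [2] *If $S$ is nonempty, closed and convex, then $\langle y-P_Sy,z-P_Sy\rangle\le0$ for all $y$ and all $z\in S$.*

The algorithms in [16] project onto half-spaces obtained by linearizing convex functions that describe the sets. When these functions are $d(\cdot,C)$ and $d(\cdot,Q_i)$, the resulting projections of $x_n$ and $A_ix_n$ are the exact ones. Our counterexample therefore also applies to the relaxed formulation.

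**Definition 2** Problem (1) is *symmetric* if there is $p\in H$ such that $C=2p-C$ and $Q_i=2A_ip-Q_i$ for all $i$.

Every consistent problem with affine sets is symmetric, with any $p\in\Gamma$.

Fix $\lambda\in(0,2)$. For a positive operator $B$, put

$$\Delta_t(B,x)=\lambda\langle Bx,x\rangle-t\|Bx\|^2 .$$

For the equation $B^{1/2}x=0$ and $\lambda_n=\lambda$, the step size in (2) is the root $t$ of $\Delta_t(B,x_n)=0$. The quantity $\Delta_t$ is additive over orthogonal direct sums. Define

$$\bar v=\tfrac12\min\{\lambda,2-\lambda\},\qquad \psi(v)=\left(\frac{v(\lambda-v)}{(2-v)(2-\lambda-v)}\right)^{1/2}\quad(0\le v\le\bar v).$$

Then $\bar v\le1/2$ and $\psi(v)^2\asymp v$, where $\asymp$ means that the ratio lies between positive constants depending only on $\lambda$.

The next lemma is an operator version of the two-eigenvalue zigzag familiar from steepest descent [1].

**Lemma 3** *Let $\theta>0$, $0\le\theta D\le\bar vI$ and $\tilde D=(2/\theta)I-D$. Then $I-\theta\tilde D=-(I-\theta D)$, and for every vector $m$,*

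$$\Delta_\theta(D,m)+\Delta_\theta\big(\tilde D,\pm\psi(\theta D)m\big)=0.$$

*Proof* The first identity is immediate. The second follows by functional calculus from $v(\lambda-v)+(2-v)(\lambda-2+v)\psi(v)^2=0$. □

## 3 Results

For $p\in\Gamma$, Lemma 1 gives $\langle L_i^*r_i(x),x-p\rangle\ge\|r_i(x)\|^2$. Hence (2) is well defined under either rule as long as $x_n\notin\Gamma$. If an iterate belongs to $\Gamma$, we keep the sequence constant from then on.

### 3.1 Residual selection

**Theorem 4** *Suppose that (1) is symmetric and $0<\inf\lambda_n\le\sup\lambda_n<2$. For either choice of $(L_i,S_i)$ in Sect. 1, iteration (2) with rule (R) converges in norm to a point of $\Gamma$. If the sets are affine, the limit is $P_\Gamma x_0$.*

*Proof* After a translation, $S_i=-S_i$ for all $i$. We may assume that no iterate lies in $\Gamma$. Put $g_n=r_{i_n}(x_n)$, $\delta_n=\|g_n\|$ and $\sigma_n=\langle g_n,L_{i_n}x_n\rangle$. Lemma 1 gives

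$$\langle g_n,z\rangle\le\sigma_n-\delta_n^2\qquad(z\in S_{i_n}).\tag{3}$$

Taking $z=0$ shows that $\delta_n^2\le\sigma_n$. Therefore

$$\|x_{n+1}\|^2=\|x_n\|^2-2t_n\sigma_n+\lambda_nt_n\delta_n^2\le\|x_n\|^2-(2-\lambda_n)t_n\sigma_n.\tag{4}$$

Thus $\|x_n\|$ decreases and $\sum t_n\sigma_n<\infty$. Since $t_n\ge\lambda_n/\max_i\|L_i\|^2$, we get $\delta_n\to0$.

There are consequently infinitely many $m$ with $\delta_m=\min_{j\le m}\delta_j$. For such an $m$ and $j<m$, apply (3) at time $j$ with $z=-P_{S_{i_j}}L_{i_j}x_m$. Rule (R) gives $\|r_{i_j}(x_m)\|\le\delta_m$, so

$$-\langle g_j,L_{i_j}x_m\rangle\le\sigma_j-\delta_j^2+\delta_j\delta_m\le\sigma_j.$$

For $n<m$, it follows that

$$\begin{aligned}\|x_n-x_m\|^2&=\|x_n\|^2-\|x_m\|^2-2\sum_{j=n}^{m-1}t_j\langle g_j,L_{i_j}x_m\rangle\\&\le\|x_n\|^2-\lim_j\|x_j\|^2+2\sum_{j\ge n}t_j\sigma_j.\end{aligned}$$

The last expression tends to zero, and $m$ can be taken arbitrarily large. Hence $\{x_n\}$ is Cauchy. Its limit lies in $\Gamma$ because $\delta_n\to0$. If the translated sets are subspaces, every increment is orthogonal to $\Gamma$, which identifies the limit. □

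### 3.2 Two positive operators with a divergent orbit

The counterexample will be a direct sum. In the first summand, built here, gradient steps taken in a prescribed order carry a vector along an orthonormal sequence. The second summand, built in Sect. 3.3, has very small norm but much larger gradients. It forces the algorithm to choose the prescribed indices and step sizes.

Two ideas in this subsection come from [9, 11, 12, 14]: moving slowly along successive quarter circles, and imitating a chain of projections by powers of one operator. We need a quantitative version with control of the spectral scales.

Fix $\lambda\in(0,2)$. The function

$$\gamma(v)=\frac{v^2+(2-v)^2\psi(v)^2}{1+\psi(v)^2}$$

is continuous and positive on $(0,\bar v]$ and tends to $0$ at $0$. Choose $\tau\ge4$ and $\underline v\in(0,\bar v)$ such that

$$\gamma(\underline v)<4/\tau^2<\gamma(\bar v).\tag{5}$$

Set $\theta_1=1$, $\theta_2=\tau$, $d_1=10$ and $d_2=9$.

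For $k\ge1$, let $\Lambda_k=\{(k,r):r=0,\dots,k^2-1\}$ be the set of *labels of level $k$*. Take an orthonormal family consisting of vectors $e_k$, $k\ge1$, and one vector $z_\nu$ for each label $\nu$. For $\nu=(k,r)$, let $h_\nu$ be the normalization of

$$\cos\frac{\pi r}{2k^2}\,e_k+\sin\frac{\pi r}{2k^2}\,e_{k+1}+k^{-2}z_\nu .$$

These vectors are orthogonal when their levels differ by at least two. Let $V_k$ be the closed span of the $h_\nu$ of level at least $k$, and put $V=V_1$. Then $\bigcap_kV_k=\{0\}$.

Arrange the labels in two lists:

- List 1 is $\Lambda_2,\Lambda_1,\Lambda_4,\Lambda_3,\dots$, with $r$ increasing inside each level.
- List 2 is $\Lambda_1,\Lambda_3,\Lambda_2,\Lambda_5,\Lambda_4,\dots$, with $r$ decreasing inside each level.

Two labels whose levels differ by at most one occur in opposite orders in the two lists. All other pairs occur in the order of their levels in both lists.

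Let $X^i_\nu$ be the closed span of $h_\nu$ and all vectors following it in list $i$. For $\nu$ of level $k\ge2$,

$$V_{k+2}\subset X_\nu^i\subset V_{k-1}.\tag{6}$$

Put $\Pi_\nu=P_{X^1_\nu}P_{X^2_\nu}$.

Given $k_0$, let $\nu_1,\nu_2,\dots$ run through the labels of level at least $k_0$ in lexicographic order, each label of level $k$ being repeated $k^7$ times in succession. Put $\nu_0=\nu_1$, and let $k(s)$ be the level of $\nu_s$.

**Lemma 5** *Let $k_0$ be sufficiently large. If $f_0=h_{\nu_0}$ and*

$$\|f_r-\Pi_{\nu_r}f_{r-1}\|\le3e^{-k(r)}\qquad(1\le r\le s),\tag{7}$$

*then $f_s$ is within $1/10$ of both $h_{\nu_s}$ and $h_{\nu_{s+1}}$.*

*Proof* Let $\nu$ have level $k$, and put $U=\mathbb Rh_\nu\oplus V_{k+2}\subset X^1_\nu\cap X^2_\nu$. Every $x\in X^2_\nu$ has the form $u+\sum_{\mu\in F}c_\mu h_\mu$. Here $u\in U$, and $F$ consists of the labels of levels $k-1,k,k+1$ that follow $\nu$ in list 2.

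These labels precede $\nu$ in list 1, so $z_\mu\perp X^1_\nu$ for $\mu\in F$. Hence

$$|c_\mu|\le\sqrt2(k+1)^2|\langle x,z_\mu\rangle|,\qquad\sum_{\mu\in F}\langle x,z_\mu\rangle^2\le d(x,X^1_\nu)^2.$$

Since $|F|\le3(k+1)^2$, we obtain $d(x,U)^2\le6(k+1)^6d(x,X^1_\nu)^2$. By Pythagoras' theorem, $\Pi_\nu$ multiplies the squared distance to $U$ by at most $1-\frac16(k+1)^{-6}$. As $P_U\Pi_\nu=P_U$, for large $k$ we have

$$\|\Pi_\nu^{k^7}-P_U\|\le e^{-k/13}.$$

Let $\mu$ be the lexicographic predecessor of $\nu$. Then $P_Uh_\mu=\langle h_\mu,h_\nu\rangle h_\nu$ and $\|h_\mu-h_\nu\|=O(k^{-2})$. In particular $\langle h_\mu,h_\nu\rangle=1-O(k^{-4})$, and the product of these inner products over all levels $k\ge k_0$ is $1-O(1/k_0)$.

Each $\Pi_\nu$ is nonexpansive and fixes $h_\nu$. Adding up the errors, both distances in the statement are therefore at most

$$O(1/k_0)+\sum_{k\ge k_0}\big(k^2e^{-k/13}+3k^9e^{-k}\big).$$

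This is less than $1/10$ for large $k_0$. □

Along list $i$, the spaces $X^i_\nu$ decrease by one dimension at a time and have trivial intersection. Thus $V$ has an orthonormal basis $\{u^i_j\}_{j\ge1}$ for which these spaces are the tails

$$X^i[J]=\overline{\operatorname{span}}\{u^i_j:j>J\}.$$

Define positive operators on $V$ by

$$D_iu^i_j=w^i_ju^i_j,\qquad w^i_j=(\bar v/\tau)e^{-d_ij^2}.$$

Then $\theta_iD_i\le\bar vI$.

**Asymptotic conventions.** At level $k$ we write $\varepsilon=e^{-k^6/9}$. The symbols $O$ and $o$ refer to $k\to\infty$, with bounds independent of $k_0$ and of the place in the construction. A quantity is *negligible* if it is $O(\varepsilon^c)$ for every fixed $c$. We always have $k\ge k_0$, so statements valid for large $k$ hold throughout once $k_0$ is large. A bounded change in $k$ replaces $\varepsilon$ by $\varepsilon^{1+o(1)}$.

Labels of level $k+O(1)$ occupy positions $J=k^3/3+O(k^2)$ in either list, and conversely. For such $J$,

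$$w^i_J=\varepsilon^{d_i+o(1)},\qquad w^i_{J-1}/w^i_J\ge e^{5k^3},\qquad w^i_J/w^i_{J+1}\ge e^{5k^3}.\tag{8}$$

A *run of type $i$*, with first step $T$ and length $\ell$, is a sequence $m_0,\dots,m_\ell$ such that

$$m_1=(I-TD_i)m_0,\qquad m_{n+1}=(I-\theta_iD_i)m_n\quad(1\le n<\ell).$$

Within a run we abbreviate $D=D_i$, $D'=D_{3-i}$, $\theta=\theta_i$ and $d=d_i$.

**Lemma 6** *For large $k_0$ there is an infinite succession of runs of types $2,1,2,1,\dots$, starting at $h_{\nu_0}$, each beginning where the preceding one ends. Each run has a level $k\ge k_0$ and an odd length $\ell$, both determined before its first step is chosen. The levels start at $k_0$, increase by at most two at a time, and tend to infinity. In type 1, $T=1$. In type 2, any $T\in[1,\varepsilon^{-2}]$ may be chosen. Uniformly in these choices and in $0\le n\le\ell$:*

*(i) $\ell=\varepsilon^{-d+o(1)}$, $\|m_n\|\le2$, $\|m_\ell\|\ge1/2$, and $d(m_n,V_{k-O(1)})$ is negligible;*

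*(ii) $\langle Dm_n,m_n\rangle=\varepsilon^{d+o(1)}$ and $\|Dm_n\|=\varepsilon^{d+o(1)}$, while $\|D_jm_n\|\le\varepsilon^{9+o(1)}$ and $\|D_j^2m_n\|\le\varepsilon^{18+o(1)}$ for $j=1,2$;*

*(iii) in type 1, $\langle Dm_\ell,m_\ell\rangle=o(\langle Dm_0,m_\ell\rangle)$.*

*Proof* **Step 1. A run imitates a projection.** Let $J=k^3/3+O(k^2)$, write $w_j=w^i_j$, and let $\ell$ be the least odd integer with $\theta\ell w_J\ge k^2$. We call this the run *with cutoff $J$*. It has $\ell=\varepsilon^{-d+o(1)}$ and $m_\ell=q(D)m_0$, where

$$q(w)=(1-Tw)(1-\theta w)^{\ell-1}.$$

Since $T=o(\ell)$, we have $|q(w_j)|\le e^{-\theta\ell w_j/2}$ for all $j$. For $j>J$, (8) gives

$$0\le1-q(w_j)\le(T+\theta\ell)w_{J+1}\le2k^2e^{-5k^3}.$$

Consequently,

$$\|q(D)-P_{X^i[J]}\|\le e^{-k^2/2},\qquad d(m_\ell,X^i[J-1])\le\exp(-e^{k^3})\|m_0\|.\tag{9}$$

**Step 2. Construction of a pair of runs.** Suppose that $f_0,\dots,f_s$ satisfy (7) and that the current vector is $f_s$. Both new runs receive the level $k=k(s)$. For $r>s$, put

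$$g_r=P_{X^2_{\nu_r}}\cdots P_{X^2_{\nu_{s+1}}}f_s.$$

These subspaces form a chain, so $g_r$ is the projection of $f_s$ onto the smallest of them. Let $s'$ be the first $r>s$ with $d(g_r,X^1_{\nu_r})\ge2e^{-k(r)}$, provisionally allowing $s'=\infty$. Setting $f_r=g_r$ for $s<r<s'$ preserves (7).

No such $r$ has $k(r)\ge k+2$. Otherwise $h_{\nu_r}\perp h_{\nu_s}$, and Lemma 5 would give

$$0.81\le\|f_r\|^2=\langle f_r,f_s\rangle\le0.21.$$

Thus $s'$ is finite and $k(s')\le k+2$. Put $\delta=e^{-k(s')}$.

Write $g_{s'}=P_{X^2[J]}f_s$, and perform the run of type 2 with cutoff $J$. By (9), its endpoint $m'$ is within $e^{-k^2/2}\le\delta$ of $g_{s'}$. Writing $X^1_{\nu_{s'}}=X^1[J']$, we get $d(m',X^1[J'])\ge\delta$. There is therefore a largest $J''\le J'$ such that

$$\langle m',u^1_{J''}\rangle^2\ge\delta^2/J'.\tag{10}$$

By (6) and (9), $m'$ is at negligible distance from a tail $X^1[J_0]$ with $J_0=k^3/3-O(k^2)$. Since $\delta^2/J'\ge2e^{-3k}$, it follows that $J''=k^3/3+O(k^2)$.

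Perform the run of type 1 from $m'$ with cutoff $J''$, and call its endpoint $f_{s'}$. By maximality of $J''$, the projections of $m'$ onto $X^1[J'']$ and $X^1[J']$ differ by at most $\delta$. Since $\Pi_{\nu_{s'}}f_{s'-1}=P_{X^1[J']}g_{s'}$, we obtain

$$\|f_{s'}-\Pi_{\nu_{s'}}f_{s'-1}\|\le\delta+2e^{-k^2/2}\le3\delta.$$

Thus (7) persists, and the construction continues from $s'$.

**Step 3. The estimates.** By (9), $m'$ is at negligible distance from $V_{k-O(1)}$. This persists through the next two runs. Indeed, by (6), such a space lies in a $D$-invariant tail contained in another space $V_{k-O(1)}$, and the partial products of a run have norm at most $\varepsilon^{-2}$. The constants do not accumulate, because (9) gives the estimate afresh after each run of type 2. The first run starts in $V_{k_0}$, so it is covered too.

By (6) and (8), for $c\in\{1/2,1,2\}$ we now have $\|D_j^cm_n\|\le\varepsilon^{cd_j+o(1)}\|m_n\|$ up to a negligible term. In particular $\|m_1-m_0\|=o(1)$. Complete runs, and all steps after the first, are nonexpansive. Hence $\|m_n\|\le2$, and the upper bounds in (ii) follow.

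By Lemma 5, each of $f_s,m',f_{s'}$ is within $1/5$ of some $h_\nu$ of level at most $k+2$. This $h_\nu$ is orthogonal to $V_{k+4}$, which contains a tail $X^i[k^3/3+O(k^2)]$. This proves $\|m_\ell\|\ge1/2$ and the lower bounds in (ii) for $n=0,\ell$. The remaining lower bounds follow because $\|D^cm_n\|$ is nonincreasing for $n\ge1$.

Finally, in type 1 put $w=w^1_{J''}$, so that $\ell w=k^2+o(1)$. By (10),

$$\langle Dm_0,m_\ell\rangle\ge w(1-w)^\ell\delta^2/J'\ge we^{-k^2-3k}.$$

By (8), and because $t\mapsto te^{-2\ell t}$ decreases for $t\ge w$,

$$\langle Dm_\ell,m_\ell\rangle\le\sup_jw^1_je^{-2\ell w^1_j}\le we^{-2k^2}.$$

This proves (iii). □

### 3.3 Gradient selection

We attach an auxiliary block to each run. Consecutive blocks will share one direction, and three numbers describe how they are joined. Call $(a,b,\beta)$ *entry data* for a run if $a,b>0$, $0\le\beta\le b+\varepsilon^7$, and

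$$\begin{array}{lll}\text{type 1:}&a=\varepsilon^{9+o(1)},&b=4/\tau^2+o(1);\\[2pt]\text{type 2:}&a=\varepsilon^{10+o(1)},&b=\varepsilon^{o(1)}\ \text{ and }\ b=o(1).\end{array}\tag{11}$$

**Lemma 7** *Consider a run from Lemma 6, of sufficiently large level, with entry data $(a,b,\beta)$. For a suitable admissible $T$, there are a separable Hilbert space, an operator $0\le G\le2I$ on it, nonzero vectors $y_0,\dots,y_\ell$, and a number $b^+>0$ with the following properties. Here $t_0=T$ and $t_n=\theta$ for $n\ge1$.*

*(a) For $0\le n<\ell$, $\;y_{n+1}=(I-t_nG)y_n$ and $\Delta_{t_n}(D,m_n)+\Delta_{t_n}(G,y_n)=0$.*

*(b) $\|y_0\|^2=a$, $\|Gy_0\|^2=ab$ and $\langle y_0,y_\ell\rangle=0$.*

*(c) The number*

$$\Omega_n=\|Dm_n\|^2+\|Gy_n\|^2-\|D'm_n\|^2-\beta\frac{\langle y_n,y_0\rangle^2}{\|y_0\|^2}-b^+\frac{\langle y_n,y_\ell\rangle^2}{\|y_\ell\|^2}$$

*is positive for $1\le n<\ell$ and negative for $n=\ell$.*

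*(d) With $a^+=\|y_\ell\|^2$ and $\beta^+=\|Gy_\ell\|^2/a^+$, the triple $(a^+,b^+,\beta^+)$ is entry data for the next run. Its error terms in (11) have bounds independent of those of $(a,b,\beta)$.*

*Proof* **Step 1. The block.** In type 2 we shall take $T=\varepsilon^{-1+o(1)}$. For $v\in[\underline v,\bar v]$, put

$$\tilde D=(2/\theta)I-D,\qquad M=\theta^{-1}\operatorname{diag}(v,2-v),\qquad G=\tilde D\oplus0\oplus M\oplus T^{-1}.$$

The operator $G$ acts on $V\oplus\mathbb R\oplus\mathbb R^2\oplus\mathbb R$, and $0\le G\le2I$. For $n\ge1$, define

$$\tilde m_n=(-1)^{n-1}\psi(\theta D)m_n,\qquad p_n=\sigma(1-v)^{n-1}\big(1,(-1)^{n-1}\psi(v)\big).\tag{12}$$

Set $\tilde m_0=(I-T\tilde D)^{-1}\tilde m_1$ and $p_0=(I-TM)^{-1}p_1$. These inverses exist in both types. In type 1, (12) also holds at $n=0$. We use $\omega=\|p_0\|^2\in[0,1]$ as a parameter in place of $\sigma\ge0$.

Put $Y_n=\|\tilde m_n\|^2$. Since $\psi(v)^2\asymp v$, Lemma 6 gives, wherever (12) holds,

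$$Y_n=\varepsilon^{d+o(1)},\qquad Y_n-Y_{n+1}\asymp\|Dm_n\|^2=\varepsilon^{2d+o(1)}\quad(n<\ell).\tag{13}$$

The spectrum of $T\tilde D-I$ lies between two positive constant multiples of $T$. As $\ell$ is odd, functional calculus gives

$$Z^0:=-\langle\tilde m_0,\tilde m_\ell\rangle=\big\langle(T\tilde D-I)^{-1}\psi(\theta D)^2m_1,m_\ell\big\rangle\asymp T^{-1}\langle Dm_1,m_\ell\rangle.\tag{14}$$

The last inner product lies between $\langle Dm_\ell,m_\ell\rangle$ and $\langle Dm_1,m_1\rangle$. Hence $Z^0=\varepsilon^{10+o(1)}$ in both types.

The vector $p_\ell$ is negligible. Also $\langle p_0,p_\ell\rangle=\zeta\omega$, where $\zeta$ is negligible and continuous in $(v,T)$. Put

$$Z=Z^0-\zeta\omega=\varepsilon^{10+o(1)}.$$

With one more parameter $\kappa\ge0$, define

$$y_0=(\tilde m_0,\sqrt Z,p_0,\sqrt\kappa),\qquad y_n=(\tilde m_n,\sqrt Z,p_n,0)\quad(n\ge1).$$

Then $y_{n+1}=(I-t_nG)y_n$ and $\langle y_0,y_\ell\rangle=0$. Lemma 3, applied to $D$ and to the scalar $v/\theta$, proves the second identity of (a) for $n\ge1$.

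**Step 2. The parameters.** To finish (a) and (b), we need that identity at $n=0$, together with

$$(1-\zeta)\omega+\kappa=a-Y_0-Z^0,\qquad\|Mp_0\|^2+\kappa T^{-2}=ab-\|\tilde D\tilde m_0\|^2.\tag{15}$$

*Case 1: type 1.* Take $\kappa=0$. Lemma 3 then applies at $n=0$ as well. Since $Y_0+Z^0=o(a)$, the first equation determines $\omega=(1+o(1))a$ continuously in $v$. We have $\|Mp_0\|^2=\gamma(v)\omega$, so $\|Gy_0\|^2/a=\gamma(v)+o(1)$ uniformly in $v$. By (5), (11) and the intermediate value theorem, some $v$ satisfies the second equation.

*Case 2: type 2.* Take $v=\bar v$, and put

$$F=\langle Dm_0,m_0\rangle,\qquad g=ab+\|Dm_0\|^2,\qquad T_0=\lambda F/g.$$

Then $F=\varepsilon^{9+o(1)}$, $g=(1+o(1))ab$ and $T_0=\varepsilon^{-1+o(1)}$.

Let $T\in[T_0,2T_0]$. Since $\|m_1-m_0\|\le\varepsilon^{8+o(1)}$, we have $Y_1\asymp\langle Dm_1,m_1\rangle=O(F)$. It follows that

$$Z^0=O(F/T)=o(a),\qquad Y_0=O(F/T^2)=o(ab).$$

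Moreover $\|Mp_0\|^2=c_T\omega$, where $c_T\in[\bar v^2/\tau^2,4/\tau^2]$ is continuous in $T$. Thus (15) is a linear system for $(\omega,\kappa)$. Because $T^{-2}=o(b)$ and $b=o(1)$, it has a unique solution, continuous in $T$, with

$$\omega=(1+o(1))ab/c_T>0,\qquad\kappa=(1+o(1))a>0.$$

The identity at $n=0$ now reads

$$Tg=\lambda\big(F+\langle Gy_0,y_0\rangle\big).$$

Here $0\le\langle Gy_0,y_0\rangle\le a\sqrt b=o(F)$. The left side is at most the right side at $T_0$ and exceeds it at $2T_0$. A suitable $T$ therefore exists. This proves (a) and (b).

**Step 3. The switching threshold.** Put $y_n'=(\tilde m_n,\sqrt Z,0,0)$. For $1\le n\le\ell$, define

$$R_n=\frac{\|Gy'_n\|^2+\|Dm_n\|^2-\|D'm_n\|^2}{\|y_n'\|^2}.$$

The numerator equals $4\theta^{-2}Y_n+\xi_n$, where

$$\xi_n=\langle(\chi(D)-D'^2)m_n,m_n\rangle,\qquad\chi(w)=w^2+\psi(\theta w)^2\big((2/\theta-w)^2-4/\theta^2\big).$$

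Since $\chi(w)=O(w^2)$, Lemma 6(ii) gives $\|(\chi(D)-D'^2)m_n\|\le\varepsilon^{18+o(1)}$. Using $m_n-m_{n+1}=\theta Dm_n$, we obtain

$$|\xi_n|\le\varepsilon^{18+o(1)},\qquad|\xi_n-\xi_{n+1}|\le\varepsilon^{18+d+o(1)}.$$

Now $R_n=4\theta^{-2}-(4\theta^{-2}Z-\xi_n)/(Y_n+Z)$, so

$$R_n-R_{n+1}=\frac{(4\theta^{-2}Z-\xi_n)(Y_n-Y_{n+1})}{(Y_n+Z)(Y_{n+1}+Z)}+\frac{\xi_n-\xi_{n+1}}{Y_{n+1}+Z}.$$

By (13), the first term is positive and equals $\varepsilon^{10+o(1)}$. The second has absolute value at most $\varepsilon^{18+o(1)}$. Thus $R_n$ is strictly decreasing. Choose $b^+=(R_{\ell-1}+R_\ell)/2$. Since $\|y_n'\|^2\ge Z$,

$$(R_n-b^+)\|y'_n\|^2\ge\varepsilon^{20+o(1)}\quad(1\le n<\ell),\qquad(R_\ell-b^+)\|y'_\ell\|^2\le-\varepsilon^{20+o(1)}.\tag{16}$$

We can now verify (d). Up to a negligible term, $a^+=Y_\ell+Z=\varepsilon^{d+o(1)}$. The definition of $R_\ell$ gives $\beta^+\le b^++\varepsilon^{8+o(1)}$.

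In type 2, $Z=o(Y_\ell)$, so $b^+=4/\tau^2+o(1)$. In type 1, $Z\asymp\langle Dm_0,m_\ell\rangle$, so Lemma 6(iii) gives $Y_\ell=o(Z)$. In that case

$$b^+=(4+o(1))Y_\ell/Z,$$

which is both $\varepsilon^{o(1)}$ and $o(1)$. These estimates of $(a^+,b^+,\beta^+)$ use only Lemma 6, the bound $\omega\le1$ and, in type 2, the bounds $\varepsilon^{-1/2}\le T\le\varepsilon^{-2}$. Their error terms are therefore independent of those of the entry data.

**Step 4. The signs.** By (b), $\Omega_\ell$ differs from $(R_\ell-b^+)\|y'_\ell\|^2$ by a negligible amount. Hence $\Omega_\ell<0$.

Let $1\le n<\ell$. We first note that

$$2\beta\|y'_0\|^2/a\le b^+.\tag{17}$$

In type 2, this follows from $\|y'_0\|^2\le a$ and $\beta=o(1)$. In type 1, the left side is at most $\varepsilon^{1+o(1)}$, while $b^+=\varepsilon^{o(1)}$.

Let $\hat y_0$ and $\hat y_\ell$ be the normalizations of $y'_0$ and $y'_\ell$. By (17),

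$$\beta\frac{\langle y_n,y_0\rangle^2}{\|y_0\|^2}\le2\beta\|p_n\|^2+b^+\langle y_n',\hat y_0\rangle^2.$$

Also, $\langle y_n,y_\ell\rangle^2/\|y_\ell\|^2$ differs negligibly from $\langle y'_n,\hat y_\ell\rangle^2$, and $\langle\hat y_0,\hat y_\ell\rangle$ is negligible. Combining

$$\langle y'_n,\hat y_0\rangle^2+\langle y'_n,\hat y_\ell\rangle^2\le\big(1+|\langle\hat y_0,\hat y_\ell\rangle|\big)\|y'_n\|^2$$

with (16), we obtain

$$\Omega_n\ge\varepsilon^{20+o(1)}+\|Mp_n\|^2-2\beta\|p_n\|^2.\tag{18}$$

In type 2 this is positive, because $M\ge(\bar v/\tau)I$ and $\beta=o(1)$. In type 1 it is positive for $n\ge1/\varepsilon$, because $p_n$ is then negligible.

It remains to treat type 1 with $1\le n<1/\varepsilon$. Here $\max\{\beta,b^+\}\le b+\varepsilon^7$ and $\|y_n\|^2\le a$. Bessel's inequality for the orthogonal pair $y_0,y_\ell$ gives

$$\Omega_n\ge\|Gy_n\|^2-b\|y_n\|^2-\varepsilon^{16+o(1)}.$$

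Put $W_n=\|Gy'_n\|^2-b\|y_n'\|^2$. By (12),

$$\|Gy_n\|^2-b\|y_n\|^2=W_n+(1-v)^{2n}(\gamma(v)-b)\omega.$$

This vanishes at $n=0$ by (b), so it equals $W_n-(1-v)^{2n}W_0$.

We have $\tilde D\ge\frac32I$, $b\le\frac14+o(1)$ and $Z\le(1+o(1))Y_0$. Hence $W_0\ge Y_0=\varepsilon^{10+o(1)}$. Moreover,

$$\|(-1)^n\tilde m_n-\tilde m_0\|=O(n\|Dm_0\|)\le\varepsilon^{9+o(1)},\qquad\|\tilde m_0\|=\varepsilon^{5+o(1)},$$

so $|W_n-W_0|\le\varepsilon^{14+o(1)}$. Therefore

$$\Omega_n\ge\big(1-(1-\underline v)^2\big)Y_0-\varepsilon^{14+o(1)}>0.$$

This proves (c). □

**Theorem 8** *For every $\rho\in(0,4)$ there are bounded linear operators $A_1,A_2$ on $\ell^2$ with $\ker A_1\cap\ker A_2=\{0\}$, and a point $x_0$, such that the iteration*

$$i_n=\operatorname*{argmax}_{i=1,2}\|A_i^*A_ix_n\|,\qquad x_{n+1}=x_n-\frac\rho2\,\frac{\|A_{i_n}x_n\|^2}{\|A_{i_n}^*A_{i_n}x_n\|^2}\,A_{i_n}^*A_{i_n}x_n\tag{19}$$

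*has a unique maximizer at every step, and satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge1/2$ for all $n$.*

Iteration (19) is Algorithm 2 of [16] with $C=H$, $Q_1=Q_2=\{0\}$, $\rho_n=\rho$ and the anchoring coefficients set to zero.

*Proof* Put $\lambda=\rho/2$.

**Step 1. The operators.** Start the runs of Lemma 6 with the entry data $(\varepsilon^{10},1/k_0,0)$, and apply Lemma 7 to each run in turn. By (d), the error terms do not accumulate, so one sufficiently large $k_0$ works for all runs.

Number the runs $r=0,1,\dots$, so that the even ones have type 2. Denote their auxiliary spaces and operators by $K_r$ and $G_r$. Let $K_r'$ be the orthogonal complement of $\{y_0,y_\ell\}$ in $K_r$. With a new orthonormal sequence $\{\phi_r\}$, form

$$K=\overline{\operatorname{span}}\{\phi_r:r\ge0\}\oplus\bigoplus_{r\ge0}K_r'.$$

By (b), we can embed $K_r$ isometrically in $K$ by identifying $y_0/\|y_0\|$ with $\phi_r$ and $y_\ell/\|y_\ell\|$ with $\phi_{r+1}$. The last auxiliary vector of each run is then the first one of the next run. Also $K_r\perp K_{r'}$ whenever $|r-r'|\ge2$.

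Extend each $G_r$ by zero, and define

$$E_1=\sum_{r\text{ odd}}G_r,\qquad E_2=\sum_{r\text{ even}}G_r,\qquad B_i=D_i\oplus E_i,\qquad A_i=B_i^{1/2}.$$

Both sums are orthogonal, so $0\le B_i\le2I$. Let $\{x_n\}$ be the sequence in $V\oplus K$ obtained by concatenating the pairs $(m_n,y_n)$ of all runs, with common endpoints counted once.

**Step 2. The sequence obeys (19).** Suppose that run $r$ has type $i$. For $y\in K_r$,

$$E_iy=G_ry,\qquad E_{3-i}y=\langle y,\phi_r\rangle G_{r-1}\phi_r+\langle y,\phi_{r+1}\rangle G_{r+1}\phi_{r+1},$$

where $G_{-1}=0$. The last two terms are orthogonal. By (b) and (d), $\|G_{r-1}\phi_r\|^2=\beta$ and $\|G_{r+1}\phi_{r+1}\|^2=b^+$. Hence

$$\|B_i(m_n,y_n)\|^2-\|B_{3-i}(m_n,y_n)\|^2=\Omega_n.$$

By (c), the unique maximizer is $i$ for $1\le n<\ell$. It is $3-i$ at $n=\ell$, where the next run begins. At the very first point,

$$\|B_2x_0\|^2\ge\varepsilon^{10}/k_0>\|D_1m_0\|^2=\|B_1x_0\|^2.$$

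Thus rule (G) selects the prescribed index at every step, and the selected gradient is nonzero. By (a), the prescribed step size is the one in (19).

**Step 3. The convergence is only weak.** Inequality (4) does not depend on the selection rule, so $\|x_n\|$ is nonincreasing. It is at least $1/2$ at the end of each run, and hence for all $n$.

Every fixed $e_j$ or $z_\nu$ is orthogonal to $V_k$ for large $k$. Similarly, every fixed $\phi_j$ and every fixed $K_j'$ is orthogonal to $K_r$ for large $r$. Boundedness and Lemma 6(i) now give $x_n\rightharpoonup0$.

Finally, all increments are orthogonal to $\mathcal N=\ker B_1\cap\ker B_2$. Since the weak limit is zero, every $x_n$ lies in $\mathcal N^\perp$. This space is separable and invariant under $A_1$ and $A_2$. It is infinite-dimensional, because it contains a weakly null sequence that does not tend to zero in norm. Restricting to it and identifying it with $\ell^2$ proves the theorem. □

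**Corollary 9** *Fix $\rho\in(0,4)$ and $N\ge1$. Algorithm 2 of [16], with exact projections, $\rho_n=\rho$ and no anchor, converges in norm for every symmetric problem with $N$ output sets and every starting point if and only if $N=1$.*

*Proof* For $N=1$ there is only one index, so (G) coincides with (R) and Theorem 4 applies. For $N\ge2$, add $N-2$ equations with zero operators to the example of Theorem 8. □

**Remark 1** Keep the operators, starting point and step-size formula of Theorem 8, but select the larger of $\|A_1x_n\|$ and $\|A_2x_n\|$. Theorem 4 then gives $\|x_n\|\to0$. Changing the selection rule alone therefore restores norm convergence.

## 4 An illustrative example

The failure in Theorem 8 cannot occur in finite dimensions, but its basic mechanism can be computed exactly in $\mathbb R^3$.

**Example 1** Let $\rho=2$ and $w=10^{-8}$, and take

$$A_1^*A_1=\operatorname{diag}(w,2-w,0),\qquad A_2^*A_2=\operatorname{diag}(0,0,w^{3/4}),\qquad x_0=\Big(1,\sqrt{\tfrac{w}{2-w}},1\Big).$$

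As long as the first equation is selected, Lemma 3 gives $t_n=1$, and the residuals and gradients are as follows.

| Equation | Squared residual | Squared gradient norm |
|---|---|---|
| 1 | $2w(1-w)^{2n}$ | $2w(1-w)^{2n}$ |
| 2 | $w^{3/4}$ | $w^{3/2}$ |

Rule (R) selects the second equation at once and solves it in one step. Rule (G) selects the first equation for more than $4.9\times10^8$ consecutive steps, although the second residual is more than seven times as large throughout. The delay is caused by the small second coordinate, whose oscillation is sustained by the self-adaptive step. The blocks of Lemma 7 create such a delay in every run and end it at a prescribed time.

## 5 Conclusions

The two selection rules of [16] differ once the anchor is removed. With exact projections and relaxation parameters in a compact subset of their range, residual selection converges in norm on every symmetric problem. Gradient selection can fail to do so for two consistent linear equations, for each constant $\rho\in(0,4)$.

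In our example, all step sizes equal $1$ or $\tau$ except the first step of each run of type 2, and those exceptional steps are unbounded. We have not determined whether capping the step size restores norm convergence for two equations. The construction also does not cover an arbitrarily prescribed nonconstant sequence $\{\rho_n\}$.
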